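\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,sectsty,hyperref}
\sectionfont{\centering}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\title{\bf Kappa Weighting without Negative Weights and a Discrepancy Criterion for Complier Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

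\begin{document}
\maketitle

\begin{abstract}
The $\kappa$ weights of \citet{abadie} and their doubly robust refinement are signed, although the complier distribution that they estimate is a probability distribution. We determine when the negative weights can be removed. Suppose that the conditional probability of being a complier is bounded below but otherwise arbitrary. For any bounded class of complier parameters, the least worst case bias of a nonnegative weighting of $n$ observations is the combinatorial discrepancy of the class divided by $n$, up to logarithmic factors that disappear at polynomial rates. Nonnegativity is asymptotically free if and only if the discrepancy is $o(n^{1/2})$. In that case the weights can be zeros and ones: ordinary averages over a single subsample reproduce all the doubly robust estimates at once, with error of smaller order than their sampling error. For Abadie's full class, negative weights are unavoidable.
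\end{abstract}
\textit{keywords:} Discrepancy; Double Robustness; Instrumental Variable; Kappa Weight.

\section{Introduction and related work}

An instrumental variable identifies effects for compliers, a group whose members generally cannot be pointed out in the data. \citet{abadie} shows that their distribution is nevertheless a reweighting of the observed distribution. \citet{ss} derive the doubly robust version of that reweighting for Abadie's entire class of parameters, along with a machine learning estimator, Auto-$\kappa$. Both put negative weight on some observations. The estimated complier population can therefore have negative probabilities \citep{ir}, and a convex loss weighted by $\kappa$ need not be convex \citep{aai}. Are negative weights an artifact of these constructions, or are they the price of studying compliers without functional form restrictions?

We answer this question for arbitrary bounded classes of parameters. The answer depends on one sequence, the \emph{discrepancy} $\disc_n$ of the class. It is the imbalance that remains when the worst set of $n$ points is split into two groups as evenly as possible. Our main result is that the least worst case bias among all nonnegative weightings is $\disc_n/n$ up to logarithmic factors, and that it is $o(n^{-1/2})$ exactly when $\disc_n=o(n^{1/2})$. The lower bound holds even when the instrument is a fair coin. The upper bound allows estimated nuisance functions and places no smoothness on the probability of being a complier.

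The upper bound is attained by deleting observations. We construct one subsample, containing nobody who was seen to disobey the instrument, whose unweighted averages agree with Auto-$\kappa$ over the whole class. Apart from the usual product of nuisance errors, the disagreement is nearly as small as $1/n$ for distribution functions in any fixed dimension, and it is $o(n^{-1/2})$ for any $o(n)$ bounded characteristics. The subsample inherits the double robustness of Auto-$\kappa$, and its efficiency wherever Auto-$\kappa$ is efficient.

The standard remedy for negative weights is due to \citet{aai}, who replace $\kappa$ by its regression on outcome, treatment, and covariates. See also \citet{fm}, \citet{wei}, and \citet{crommen}. That regression must be estimated nonparametrically, and the supporting theory assumes it is smooth. \citet{ir} and \citet{cheng} impose nonnegativity through likelihood methods for scalar outcomes. \citet{suw} study normalizations of the signed weights, \citet{nps} extend signed weights to other selection models, and \citet{kbg} study the classification of individual compliers. To our knowledge, no earlier work characterizes the classes for which nonnegative weights suffice, or bounds the performance of all such weights.

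Matching moments by constrained weights or by selected units is familiar from balanced sampling \citep{dt}, balancing weights \citep{zub}, and kernel quadrature \citep{hol}. It is classical that discrepancy controls the rounding of weights that are \emph{already} in $[0,1]$ \citep{lsv}. Our contribution is to show that it also controls, from above and below, the passage from signed weights to nonnegative ones. The nearest positive result that we know is by \citet{sv}, who thin two samples from one distribution so that their distribution functions nearly agree. Costs of nonnegativity in other problems appear in \citet{jt} and \citet{abowd}. We borrow a counting lemma from \citet{ahhm}, offset symmetrization from \citet{lrs} and \citet{zh}, and iterated partial rounding from \citet{spencer}. The link between discrepancy and shattering by a convex hull appears in \citet{mendelson}.

Section~\ref{sec:frame} sets up the problem, and Section~\ref{sec:insight} explains why discrepancy enters. Section~\ref{sec:main} proves the construction, the lower bound, and the characterization. Section~\ref{sec:use} gives examples and a version for a fixed distribution under weaker positivity. Section~\ref{sec:conc} closes with open points. The appendices contain the remaining proofs.

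\section{Framework}\label{sec:frame}

The data are $n$ independent copies of $W=(Y,D,Z,X)$. The outcome $Y$ and covariate $X$ take values in Euclidean Borel sets $\mathcal Y$ and $\mathcal X$, while the treatment $D$ and instrument $Z$ are binary. Let $\cC=\{D^{(1)}>D^{(0)}\}$ be the event that a unit is a complier. Put $\omega=\pr(\cC)$ and $\pi_z(x)=\pr(Z=z\mid X=x)$. Fix a constant $\bar c$ in $(0,1/3]$.

\begin{assumption}[Valid instrument]\label{a:iv}
The following hold almost surely.
\begin{enumerate}
\item Exclusion: $D=D^{(Z)}$ and $Y=Y^{(D)}$.
\item Independence: $(Y^{(0)},Y^{(1)},D^{(0)},D^{(1)})$ is independent of $Z$ given $X$.
\item Overlap: $\pi_z(X)\ge\bar c$ for $z=0,1$.
\item Monotonicity: $D^{(1)}\ge D^{(0)}$, and $\omega>0$.
\end{enumerate}
\end{assumption}

We treat complier characteristics, which we call case 0, together with the three cases of \citet{abadie}.

\begin{definition}[Complier distribution]
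The observed profile $U$, the profile space $\cU$, the target distribution $Q$, and the coefficients $(v_*,v_1,v_0)$ are as follows.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
Case & $U$ & $\cU$ & $Q$: law given $\cC$ of & $v_*$ & $v_1(d)$ & $v_0(d)$\\
\midrule
0 & $X$ & $\mathcal X$ & $X$ & 0 & $d$ & $-d$\\
1 & $(Y,D,X)$ & $\mathcal Y\times\{0\}\times\mathcal X$ & $(Y^{(0)},0,X)$ & 0 & $d-1$ & $1-d$\\
2 & $(Y,D,X)$ & $\mathcal Y\times\{1\}\times\mathcal X$ & $(Y^{(1)},1,X)$ & 0 & $d$ & $-d$\\
3 & $(Y,D,X)$ & $\mathcal Y\times\{0,1\}\times\mathcal X$ & $(Y,D,X)$ & 1 & $d-1$ & $-d$\\
\bottomrule
\end{tabular}
\end{center}
\end{definition}

Write $\rho(g)=\int g\,\mathrm d\rho$ for a signed measure $\rho$, write $|\rho|$ for its variation measure, and let $\delta_u$ be a point mass. Functions on $\cU$ are extended by zero. With $\nu=\omega Q$, \citet[Theorem 3.1]{abadie} states that for integrable $g$,
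\begin{equation}\label{eq:kappa}
\nu(g)=E\{\kappa g(U)\},\qquad \kappa=v_*+v_Z(D)/\pi_Z(X).
\end{equation}

\begin{assumption}[Compliers at every profile]\label{a:pos}
$\omega\ge\bar c$, and $\pr(\cC\mid U)\ge\bar c$ almost surely on $\{U\in\cU\}$.
\end{assumption}

Some such condition is needed. If an event contains noncompliers but no compliers, its signed estimate is typically negative and of order $n^{-1/2}$ about half the time, and no probability distribution can follow it. Theorem~\ref{t:fixed} relaxes the bound to strict positivity.

Call a unit \emph{eligible} if $U\in\cU$ and $D=Z$, and let $A$ indicate eligibility. On $\cU$, define $\mu=\pr(U\in\cdot)$ and $\mu_*=\pr(U\in\cdot,A=1)$. Compliers have $D=Z$, so in cases 0 to 3 the measure $\pr(U\in\cdot,\cC)$ on $\cU$ has density $1,\pi_0,\pi_1,1$ with respect to $\nu$. Hence
\begin{equation}\label{eq:dom}
\bar c\,\nu\le\mu_*\le\mu\le\nu/\bar c,
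\end{equation}
where only the last inequality uses Assumption~\ref{a:pos}.

Next we recall the doubly robust score of \citet[Theorems 1 and 2]{ss}. Its nuisance functions are $\alpha_z(x)=1/\pi_z(x)$ and $\gamma_g(z,x)=E\{v_z(D)g(U)\mid Z=z,X=x\}$. Split the sample into a fixed number of folds. Using estimates trained outside the fold of unit $i$, set
\begin{equation}\label{eq:score}
\xi_i(g)=v_*g(U_i)+\sum_{z=0}^1\Big[\hat\gamma_g(z,X_i)+1_{Z_i=z}\,\hat\alpha_z(X_i)\{v_z(D_i)g(U_i)-\hat\gamma_g(z,X_i)\}\Big].
\end{equation}
The estimates of $\nu(g)$ and $Q(g)$ are
\[
\hat\nu(g)=\frac1n\sum_{i=1}^n\xi_i(g),\qquad \hat\theta(g)=\frac{\hat\nu(g)}{\max\{\hat\nu(1),\bar c/2\}}.
\]
This is Auto-$\kappa$, with a floor on the denominator so that it has moments.

\begin{assumption}[Bounded nuisance estimates]\label{a:nuis}
In each fold, $|\hat\alpha_z|\le1/\bar c$, and $\hat\gamma_g(z,x)=\hat\Gamma_{z,x}(g)$ for a signed kernel on $\cU$ with $|\hat\Gamma_{z,x}|\le\pr(U\in\cdot\mid X=x)/\bar c$.
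\end{assumption}

In case 0, the condition on $\hat\gamma_g$ says only that it is $g(x)$ times a bounded first stage estimate. In every case the true regressions satisfy it. So does $\hat\Gamma=0$, which gives the original $\kappa$ weighting. With $\|\cdot\|$ the $L^2$ norm over $X$, denote the product of nuisance errors by
\[
R_n=\max_{\text{folds}}\ \sum_{z=0}^1E\Big\{\|\hat\alpha_z-\alpha_z\|\,\sup_{g\in\cG}\|\hat\gamma_g(z,\cdot)-\gamma_g(z,\cdot)\|\Big\},
\]
where $\cG$ is the class of interest.

\begin{definition}[Class and discrepancy]\label{d:class}
A \emph{class} $\cG$ is a set of measurable functions $\cU\to[-1,1]$ that contains the constant 1. For measurability, we require each member to be a pointwise limit of a sequence from one countable subset of $\cG$. Put $\|\rho\|_{\cG}=\sup_{g\in\cG}|\rho(g)|$. The discrepancy of $\cG$ is
\[
\disc_n=\max_{k\le n}\ \sup_{u_1,\dots,u_k\in\cU}\ \min_{\epsilon\in\{-1,1\}^k}\Big\|\sum_{i=1}^k\epsilon_i\delta_{u_i}\Big\|_{\cG}.
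\]
\end{definition}

\begin{definition}[Price of nonnegativity]
A \emph{nonnegative weighting} is a measure $\hat Q=\sum_{i:U_i\in\cU}w_i\delta_{U_i}$, where the $w_i\ge0$ are arbitrary integrable functions of the whole sample, possibly randomized. Let $\mathcal P$ contain the distributions that satisfy Assumptions~\ref{a:iv} and~\ref{a:pos} with $\pi_1\equiv1/2$. Define
\[
\bias_n=\inf_{\hat Q}\ \sup_{P\in\mathcal P}\ \sup_{g\in\cG}\ |E\{\hat Q(g)\}-Q(g)|.
\]
\end{definition}

This criterion asks little. It ignores variance, considers one parameter at a time, and takes the propensity as known. The signed weights $\kappa_i/(n\omega)$ have no bias at all, and estimating $\omega$ adds only $O(1/n)$. Below, $C$ is a constant that depends only on $\bar c$ and the number of folds. In particular, $\cG$ may change with $n$ in our finite sample bounds.

\section{Key insight}\label{sec:insight}

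\subsection{A special case: one ordered characteristic}

Consider the complier distribution function of a scalar $X$, with known propensity. Sort the sample by $X$. The partial sums of the $\kappa_i$ form a random walk with drift $\pr(\cC\mid X_i)\ge\bar c$. Such a walk stays within $O(\log n)$ of its running maximum with high probability, and the increments of the running maximum are nonnegative weights. They reproduce the signed estimate to order $(\log n)/n$.

The classic approach would estimate the drift. This argument uses only its sign, so the drift can be arbitrarily rough. The difficulty is to find a substitute for sorting in a general class.

\subsection{Duality}

Let $\cK$ be the convex hull of $\cG\cup(-\cG)$, so that $\|\rho\|_{\cG}=\sup_{h\in\cK}\rho(h)$. Write $h_+$ and $h_-$ for the positive and negative parts of $h$.

\begin{proposition}[Distance to constrained weights]\label{p:dual}
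For a finite signed measure $\rho$, points $u_i$, and bounded intervals $[l_i,r_i]$,
\[
\min_{w_i\in[l_i,r_i]}\Big\|\rho-\sum_iw_i\delta_{u_i}\Big\|_{\cG}
=\sup_{h\in\cK}\Big[\rho(h)-\sum_i\{r_ih_+(u_i)-l_ih_-(u_i)\}\Big].
\]
\end{proposition}

\begin{proof}
The quantity $\rho(h)-\sum_iw_ih(u_i)$ is affine in $w$ and linear in the vector $\{\rho(h),h(u_1),h(u_2),\dots\}$. That vector ranges over a bounded convex set of finite dimension. Apply the minimax theorem, then minimize over each $w_i$ separately.
\end{proof}

For our estimator, the right side will split into two sums of independent terms, each with negative drift. The question becomes whether some $h$ in $\cK$ can overcome the drift.

\subsection{Drift and shattering}

To overcome the drift, $h$ must be large where the noise happens to be favorable and small elsewhere. Its ability to do so is measured by
\[
b_k=\sup_{u_1,\dots,u_k\in\cU}\ \min_{|\lambda|_1=1}\Big\|\sum_{i=1}^k\lambda_i\delta_{u_i}\Big\|_{\cG},\qquad
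\Phi_j(n)=\sum_{k=1}^nb_k\log^j(en/k).
\]
The number $b_k$ is the largest margin with which $\cK$ realizes every sign pattern on $k$ points. It is nonincreasing in $k$, with $b_1=1$, and $\Phi_j$ is nondecreasing. Taking $\lambda=\epsilon/k$ gives
\begin{equation}\label{eq:bdisc}
kb_k\le\disc_k.
\end{equation}

\begin{proposition}[Drift inequality]\label{p:drift}
Let $\zeta_1,\dots,\zeta_n$ be independent random signed measures on $\cU$ with $|\zeta_i|(\cU)\le B$. Suppose that $E\zeta_i\le-2\eta E|\zeta_i|$ as measures, where $0<\eta\le1/2$. Then
\[
E\sup_{h\in\cK}\sum_{i=1}^n\zeta_i(h_+)\le80B\eta^{-2}\Phi_2(n).
\]
Since $\cK=-\cK$, the same bound holds for $h_-$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

Without drift, even a single function can make this supremum of order $n^{1/2}$. With drift it can be far smaller. The same inequality also rounds weights to zeros and ones, and thereby provides a converse to \eqref{eq:bdisc}.

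\begin{proposition}[Rounding]\label{p:round}
For any $u_1,\dots,u_n$ in $\cU$ and $t$ in $[0,1]^n$, there is $s$ in $\{0,1\}^n$ with $\|\sum_i(t_i-s_i)\delta_{u_i}\|_{\cG}\le C\Phi_3(n)$. In particular, $\disc_n\le C\Phi_3(n)$.
\end{proposition}

\begin{proof}
Suppose that $m\ge48$ coordinates of $t$ are fractional, and restrict attention to them. Let $a_i=\min(t_i,1-t_i)$. Choose a set $F$ by including each coordinate independently with probability $1/4$. Move each coordinate in $F$ to a nearest endpoint. Move each other coordinate by at most $a_i$, so as to minimize the $\cG$ norm of the total change. The vector stays in $[0,1]^n$. By Proposition~\ref{p:dual}, the norm of the change is at most
\[
\sup_{h\in\cK}\sum_i\zeta_i(h_++h_-),\qquad \zeta_i=(2\cdot1_{i\in F}-1)a_i\delta_{u_i}.
\]
Here $E\zeta_i=-|\zeta_i|/2$, so the expected norm is at most $C\Phi_2(m)$ by Proposition~\ref{p:drift}. Chebyshev's inequality gives $\pr(|F|<m/8)\le12/m\le1/4$. By Markov's inequality, with probability at least $1/4$ we have both $|F|\ge m/8$ and a norm of at most $2C\Phi_2(m)$. Fix such an $F$.

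Repeat until fewer than 48 coordinates are fractional, and round those at a cost of at most $48\le48\Phi_3(n)$. The successive counts satisfy $m_{j+1}\le7m_j/8$, so at most $C\log(en/k)$ of them are $k$ or larger. Hence $\sum_j\Phi_2(m_j)\le C\Phi_3(n)$. For the last claim, take $t_i=1/2$.
\end{proof}

\section{The price of nonnegative weights}\label{sec:main}

We divide the main result into a construction, a lower bound, and the characterization that follows from them. Put $L=2/\bar c$. For weights $w$ and a set $S$ of units, write
\[
\nu_w=\frac1n\sum_iw_i\delta_{U_i},\qquad \nu_S=\frac Ln\sum_{i\in S}\delta_{U_i}.
\]

\begin{algorithm}[Nonnegative $\kappa$ weights and complier subsample]\label{alg}
Given $\hat\nu$ and $\cG$,
\begin{enumerate}
\item Choose $w$ to minimize $\|\hat\nu-\nu_w\|_{\cG}$ subject to $0\le w_i\le LA_i$.
\item Round $w/L$ on the eligible units by Proposition~\ref{p:round}, and let $S$ be the units rounded to one.
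\item Report $Q_w=\nu_w/\nu_w(1)$ and $Q_S=|S|^{-1}\sum_{i\in S}\delta_{U_i}$, with $0/0=0$.
\end{enumerate}
\end{algorithm}

Step 1 is a convex program. It is a linear program when $\cG$ is finite. The proof of Proposition~\ref{p:round} carries out step 2 with an expected $O(\log n)$ further programs of the same kind.

\begin{theorem}[Construction]\label{t:upper}
Suppose Assumptions~\ref{a:iv}--\ref{a:nuis} hold. For any class $\cG$, and for $\hat Q$ equal to $Q_w$ or $Q_S$,
\[
E\sup_{g\in\cG}|\hat Q(g)-\hat\theta(g)|\le C\Big\{\frac{\Phi_3(n)}n+R_n\Big\}
\le C\Big\{\frac1n\sum_{k=1}^n\frac{\disc_k}k\log^3\frac{en}k+R_n\Big\}.
\]
\end{theorem}

\begin{proof}
Fix a fold and condition on its training sample. The scores in the fold are independent and identically distributed signed measures. By Assumption~\ref{a:nuis} and \eqref{eq:dom}, $|\xi_i|(\cU)\le C$ and $E|\xi_i|\le C\mu\le C\nu$. By \eqref{eq:kappa} and \eqref{eq:score}, their bias $\beta=E\xi_i-\nu$ is
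\[
\beta(g)=-\sum_{z=0}^1E\big[\pi_z(X)\{\hat\alpha_z(X)-\alpha_z(X)\}\{\hat\gamma_g(z,X)-\gamma_g(z,X)\}\big].
\]
By the Cauchy--Schwarz inequality, the unconditional mean of $\|\beta\|_{\cG}$ is at most $R_n$. Put $\xi_i'=\xi_i-\beta$. Since $|\beta|\le E|\xi_i|+\nu$, we have $E\xi_i'=\nu$, $E|\xi_i'|\le C\nu$, and $|\xi_i'|(\cU)\le C$.

With sums running over the fold, Proposition~\ref{p:dual} gives
\[
\min_{0\le w_i\le LA_i}\Big\|\sum_i(\xi_i'-w_i\delta_{U_i})\Big\|_{\cG}
\le\sup_{h\in\cK}\sum_i(\xi_i'-LA_i\delta_{U_i})(h_+)+\sup_{h\in\cK}\sum_i(-\xi_i')(h_-).
\]
The measures in the first sum have mean $\nu-L\mu_*\le-\nu$ by \eqref{eq:dom}. Those in the second have mean $-\nu$. In both sums the mean variation measure is at most $C\nu$. Proposition~\ref{p:drift} therefore bounds the expectation by $C\Phi_2(n)$. Adding over folds and applying Proposition~\ref{p:round},
\[
E\|\hat\nu-\nu_w\|_{\cG}+E\|\hat\nu-\nu_S\|_{\cG}\le C\{\Phi_3(n)/n+R_n\}.
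\]

It remains to normalize. Let $\tilde\nu$ be $\nu_w$ or $\nu_S$, so that $\tilde\nu=\tilde\nu(1)\hat Q$. Because $1\in\cG$ and $|\hat Q(g)|\le1$,
\[
|\hat\nu(g)-\hat\nu(1)\hat Q(g)|\le2\|\hat\nu-\tilde\nu\|_{\cG}.
\]
Thus $|\hat\theta(g)-\hat Q(g)|\le4\|\hat\nu-\tilde\nu\|_{\cG}/\bar c$ when $\hat\nu(1)\ge\bar c/2$. Otherwise the difference is at most $C$. That event has probability at most $C(1/n+R_n)$, by Chebyshev's inequality for the $\xi_i'(1)$ in each fold and Markov's inequality for $\beta(1)$. The second bound in the theorem follows from \eqref{eq:bdisc}.
\end{proof}

The lower bound rests on a simple asymmetry. A profile can have fewer compliers under one distribution than another only because it generates \emph{additional} observations, namely observations with $D\ne Z$. A signed estimator subtracts when it sees one. If such observations are rare, a nonnegative estimator cannot subtract enough.

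\begin{theorem}[Lower bound]\label{t:lower}
Let $\cG$ be a class. In case 3, suppose that it is closed under multiplication by $d$ and by $1-d$. Then for $3\le k\le n$,
\[
\bias_n\ge\frac{kb_k}{480\,n}.
\]
\end{theorem}

\begin{proof}
We may assume $b_k>0$. Fix $0<b<b_k$ and let $m=\lfloor(k-1)/2\rfloor\ge k/4$. Choose $k$ points for which the minimum defining $b_k$ exceeds $b$. They are distinct. Keep $m+1$ of them, $u_0,\dots,u_m$, chosen in case 3 to share a treatment value.

The convex set of vectors $\{h(u_0),\dots,h(u_m)\}$, $h\in\cK$, has support function at least $b'|\lambda|_1$ for some $b'>b$. Its closure contains $[-b',b']^{m+1}$, so the set itself contains $[-b,b]^{m+1}$. In case 3, closure under multiplication lets us also require that $h$ vanish at the other treatment value.

Let $(y_j,x_j)$ be the coordinates of $u_j$, with $y_j$ arbitrary in case 0. Put $p=1/(20n)$. For $\sigma$ in $\{+,-\}^m$, define $P_\sigma$ as follows. Each unit has a label $J$ in $\{0,\dots,m\}$, with $X=x_J$ and $Y^{(0)}=Y^{(1)}=y_J$. The instrument is an independent fair coin.
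\begin{enumerate}
\item If $\sigma_j=+$, label $j$ consists of compliers and has probability $2p$.
\item If $\sigma_j=-$, label $j$ consists of compliers, always takers, and never takers, with probability $p$ each.
\item Label 0 consists of compliers and has the remaining probability, which is at least $0.85$.
\end{enumerate}
Then $\omega\ge0.9$ and $\pr(\cC\mid U)\ge1/3$, so $P_\sigma$ belongs to $\mathcal P$.

Compare two sign vectors that differ only at $j$, and index them by $+$ and $-$. Under both, the events $\{J=j,D=Z=1\}$ and $\{J=j,D=Z=0\}$ have probability $p$ each. The event $\{J=j,D\ne Z\}$ has probability $0$ under $P_+$. Under $P_-$ it has probability $p$, which is taken from label 0. Hence the laws of $W$ satisfy $P_+\le(1+2p)P_-$, and every nonnegative statistic $T$ of the sample satisfies
\[
E_+T\le(1+2p)^nE_-T\le e^{0.1}E_-T.
\]

Apply this to $T=\hat Q(\{u_j\})$. Let $t=1/2$ in case 3 and $t=1$ otherwise. Then $Q_+(\{u_j\})\ge2tp$ and $Q_-(\{u_j\})\le tp/0.9$. Writing $B_j(\sigma)=E_\sigma\hat Q(\{u_j\})-Q_\sigma(\{u_j\})$, we obtain
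\[
|B_j(+)|+|B_j(-)|\ge(2e^{-0.1}-1/0.9)\,tp\ge p/3.
\]
Averaging over sign vectors, as in Assouad's method, yields a $\sigma$ with $\sum_{j=1}^m|B_j(\sigma)|\ge mp/6$.

Choose $h$ in $\cK$ with $h(u_0)=0$ and $h(u_j)=b\operatorname{sign}B_j(\sigma)$. At any other profile that $P_\sigma$ can produce, $h$ is zero. The bias for $h$ is therefore at least $bmp/6\ge bk/(480n)$. Bias is linear in $h$, so some $g$ in $\cG$ has absolute bias at least this large. Let $b$ increase to $b_k$.
\end{proof}

\begin{theorem}[Characterization]\label{t:main}
Let $\cG$ be a fixed class as in Theorem~\ref{t:lower}.
\begin{enumerate}
\item For every $n$,
\[
\frac{\disc_n}{C\log^4(en)}\le1+n\,\bias_n\le C\,\disc_n\log^4(en).
\]
\item For $0<q\le1$, $\bias_n=O(n^{q-1})$ if and only if $\disc_n=O(n^q)$. The same holds with $o$ in place of $O$, and with exact order $\asymp$ in place of $O$.
\item The following are equivalent.
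\begin{enumerate}
\item $\bias_n=o(n^{-1/2})$.
\item $\disc_n=o(n^{1/2})$.
\item $b_k=o(k^{-1/2})$.
\item The subsample of Algorithm~\ref{alg} satisfies
\[
E\sup_{g\in\cG}|Q_S(g)-\hat\theta(g)|=o(n^{-1/2}),
\]
uniformly over every family of distributions and nuisance estimators for which Assumptions~\ref{a:iv}--\ref{a:nuis} hold and $R_n=o(n^{-1/2})$ uniformly.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
On $\mathcal P$, take $\hat\alpha_z=2$ and $\hat\Gamma=0$, so that $R_n=0$. We first check that $\hat\theta(g)$ has bias at most $C/n$. The variable $T=\hat\nu(g)-Q(g)\hat\nu(1)$ has mean zero and variance at most $C/n$. When $\hat\nu(1)\ge\bar c/2$,
\[
|\hat\theta(g)-Q(g)-T/\omega|\le C|T|\,|\hat\nu(1)-\omega|,
\]
and the right side has mean at most $C/n$. The complementary event has probability at most $C/n$, and the left side is bounded. This proves the claim. Theorem~\ref{t:upper} now gives $n\,\bias_n\le C\Phi_3(n)$.

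Put $M_n=\max_{k\le n}kb_k$. Let $x_n$ denote either $\disc_n$ or $1+n\,\bias_n$. By \eqref{eq:bdisc} and Proposition~\ref{p:round} in the first case, and by Theorem~\ref{t:lower} and the preceding bound in the second,
\begin{equation}\label{eq:sand}
M_n/C\le x_n\le C\Phi_3(n).
\end{equation}
Since $\Phi_3(n)\le M_n\log^4(en)$, part 1 follows.

For part 2, monotonicity of the integrand gives, for $0<\tau\le1$,
\begin{equation}\label{eq:int}
\sum_{k\le\tau n}k^{q-1}\log^3(en/k)\le n^q\int_0^\tau t^{q-1}\log^3(e/t)\,\mathrm dt.
\end{equation}
The integral is finite and tends to zero with $\tau$. If either sequence in \eqref{eq:sand} is $O(n^q)$, then $b_k=O(k^{q-1})$. By \eqref{eq:int}, $\Phi_3(n)=O(n^q)$, so the other sequence is $O(n^q)$ too. The argument for $o$ is the same, because any fixed number of initial terms contributes $O(\log^3n)$ to $\Phi_3(n)$.

If either sequence has exact order $n^q$, then so does $\Phi_3(n)$. By \eqref{eq:int}, for a small fixed $\tau$ the terms with $k\le\tau n$ make up at most half of it. The remaining terms total at most a constant times $M_n$. So $M_n\asymp n^q$, and \eqref{eq:sand} gives the order of the other sequence.

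With $q=1/2$, the argument for $o$ shows that (a), (b), and (c) are each equivalent to $\Phi_3(n)=o(n^{1/2})$. That implies (d) by Theorem~\ref{t:upper}. Finally, (d) implies (a) by the first paragraph.
\end{proof}

Part 3 is a dichotomy. Suppose that any nonnegative weighting has negligible bias in a coin flip experiment, one parameter at a time. Then an unweighted subsample matches Auto-$\kappa$ for all the parameters simultaneously, even with an unknown propensity.

\section{A subsample that stands in for compliers}\label{sec:use}

\subsection{Corollaries for common classes}

Consider cases 0 to 2, identify $\cU$ with the stated Euclidean set, and adjoin the constant 1 to each class. By the \emph{error} we mean the left side of Theorem~\ref{t:upper} when $R_n=0$. In general, one adds $CR_n$.

\begin{corollary}[Rates]\label{c:rates}
The following hold, with constants in parts 1 to 3 that may depend on $p$ and $s$.
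\begin{enumerate}
\item For distribution functions on $\mathbb R^p$, the error is $O\{(\log n)^{p+4}/n\}$.
\item For indicators of half spaces in $\mathbb R^p$, $p\ge2$, the error is $O\{n^{-1/2-1/(2p)}\}$, and $\bias_n$ has exactly this order.
\item For the H\"older unit ball of smoothness $0<s<p$ on $[0,1]^p$, the error is $O(n^{-s/p})$, and $\bias_n$ has exactly this order. The price is $o(n^{-1/2})$ if and only if $s>p/2$.
\item For any class of $p\le n$ functions, the error is at most $Cp^{1/2}\log^3(en/p)/n$, which is $o(n^{-1/2})$ when $p=o(n)$. For the coordinates of $[-1,1]^p$ with $4\le p\le n$, $\bias_n\ge p^{1/2}/(Cn)$.
\item For indicators of finite unions of rational boxes in $\mathbb R^p$, $\bias_n\ge1/960$ for all $n\ge3$. Hence no nonnegative weighting is uniformly consistent for the probability of each event.
\end{enumerate}
\end{corollary}

\begin{proof}
Repeated points can be given opposite signs in pairs, so published discrepancy bounds for distinct points apply. Lower orthants have $\disc_n=O(\log^{p-1/2}n)$ \citep{nikolov}. Half spaces have $\disc_n\asymp n^{1/2-1/(2p)}$ \citep{alexander,matousek}. Parts 1 and 2 follow from Theorems~\ref{t:upper} and~\ref{t:main} and \eqref{eq:int}.

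For part 3, let $N$ be the dimension of the polynomials of degree below $s$. Among any $k>N$ points, some $N+1$ lie in a cube of side $O(k^{-1/p})$. Some $\lambda$ supported on them, with $|\lambda|_1=1$, annihilates those polynomials. Taylor's theorem gives $b_k=O(k^{-s/p})$. Disjoint bumps with arbitrary signs, centered on a grid, give the matching lower bound. Apply Theorems~\ref{t:upper} and~\ref{t:lower}.

For part 4, linear dependence gives $b_k=0$ when $k>p$. For $k\le p$, \citet{spencer} shows that any $k$ vectors in $[-1,1]^p$ have a signed sum with sup norm at most $C\{k\log(2p/k)\}^{1/2}$. Sum \eqref{eq:bdisc} using $\log(en/k)\le\log(en/p)\log(ep/k)$. For the lower bound, take as points the columns of a Hadamard matrix $H$ of order $k$ in $(p/2,p]$, padded with zeros. Then $|H\lambda|_\infty\ge|\lambda|_2$, so $b_k\ge k^{-1/2}$.

In part 5, the class picks out every subset of a finite set, so $b_k\ge1/2$.
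\end{proof}

Part 5 shows that no single nonnegative weighting can replace $\kappa$ for Abadie's full class. This applies in particular to estimated projections of $\kappa$, however they are smoothed or trimmed, unless the model is restricted.

\subsection{A fixed distribution}

If uniformity over distributions is not required, we can weaken Assumption~\ref{a:pos}, drop Assumption~\ref{a:nuis}, and allow unbounded functions. Let $\xi^0(g)$ be the score \eqref{eq:score} at the true nuisance functions.

\begin{theorem}[Fixed distribution]\label{t:fixed}
Fix a distribution that satisfies Assumption~\ref{a:iv}, with $\pr(\cC\mid U)>0$ almost surely on $\{U\in\cU\}$. Let $\cG$ be as in Definition~\ref{d:class}, with a square integrable envelope in place of the bound 1. Suppose that $\{g(U):g\in\cG\}$ and $\{\xi^0(g):g\in\cG\}$ are Donsker classes. Let $\hat\nu$ be any estimator with
\[
\sup_{g\in\cG}\Big|\hat\nu(g)-\frac1n\sum_{i=1}^n\xi_i^0(g)\Big|=o_p(n^{-1/2}).
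\]
Let $S$ minimize $\sup_{g\in\cG}|\hat\nu(g)-\nu_S(g)|$ among sets of eligible units. Then
\[
\sup_{g\in\cG}|Q_S(g)-\hat\nu(g)/\hat\nu(1)|=o_p(n^{-1/2}).
\]
The same holds for $Q_w$ from the convex program in Algorithm~\ref{alg}.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

In case 0, the positivity condition is part of Assumption 1 of \citet{ss}. Expansions of the required form are given there for finite classes, and by \citet{bcfh} for continua of functions. Theorem~\ref{t:fixed} cannot be made uniform. The unit ball of $\ell^2$, viewed as functions on the integers, is Donsker under every distribution. Yet it has $b_k\ge k^{-1/2}$, so it fails the criterion of Theorem~\ref{t:main}.

\subsection{Estimating equations and tests}

Suppose that $Q_S$ agrees with Auto-$\kappa$ to $o_p(n^{-1/2})$ over a class containing the components of $g(\cdot,\vartheta)$ for all $\vartheta$. Then any solution of
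\[
\frac1{|S|}\sum_{i\in S}g(U_i,\vartheta)=o_p(n^{-1/2})
\]
solves the doubly robust estimating equation to the same accuracy, and conversely. Least squares, logistic regression, and quantile regression can thus be run on $S$ as the usual convex problems, with no estimate of $E(\kappa\mid U)$. Likewise, one can form a subsample for each of two instruments. Substituting the subsample means into the test of \citet{ss} changes its statistic by $o_p(1)$ under the null.

Two cautions apply. Standard errors must come from the doubly robust scores, because $S$ is not an independent sample from $Q$. Also, $S$ represents compliers in distribution, and we make no claim that a given member is a complier.

\section{Conclusion}\label{sec:conc}

Negative $\kappa$ weights can be removed at no first order cost exactly when the class of parameters has discrepancy $o(n^{1/2})$. When they can be removed, one subsample does the work of the doubly robust estimator. When they cannot, every nonnegative weighting has a worst case bias that is not negligible relative to sampling error. Two quantitative questions remain open. We do not know the best logarithmic factors in part 1 of Theorem~\ref{t:main}, and we have not optimized the dependence on $\bar c$, which matters for weak instruments.

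\appendix

\section{Proof of the drift inequality}\label{app:drift}

\subsection{A lemma from previous work}

A set $\cH\subset\{0,1,*\}^n$ \emph{shatters} a set of coordinates if every pattern of zeros and ones on those coordinates occurs in $\cH$. The next argument is from \citet{ahhm}. We include it because we need $\log(en/v)$ in place of $\log n$.

\begin{lemma}[Disambiguation]\label{l:dis}
Let $\cH$ be nonempty, and let $v$ be the largest size of a set that it shatters. There is a family $\cS$ of subsets of $\{1,\dots,n\}$ with
\[
\log|\cS|\le2\sum_{k=1}^v\log^2(en/k),
\]
such that each $f$ in $\cH$ has some $S$ in $\cS$ with $\{i:f_i=1\}\subset S\subset\{i:f_i\ne0\}$.
\end{lemma}

\begin{proof}
For $\cH'\subset\cH$, let $N(\cH')$ count the sets that it shatters. A nonempty family shatters the empty set, and $N(\emptyset)=0$. Write $\cH'_{i,a}=\{f\in\cH':f_i=a\}$. A set shattered by $\cH'_{i,0}$ or $\cH'_{i,1}$ omits $i$. If both shatter it, then $\cH'$ also shatters its union with $\{i\}$. Hence
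\[
N(\cH'_{i,0})+N(\cH'_{i,1})\le N(\cH').
\]

Given $f$, start with $\cH'=\cH$ and scan $i=1,\dots,n$. Predict the $a$ in $\{0,1\}$ that maximizes $N(\cH'_{i,a})$, with ties going to 0. If $f_i=1-a$, output $f_i$ and replace $\cH'$ by $\cH'_{i,1-a}$. Otherwise output $a$ and keep $\cH'$. The output agrees with $f$ wherever $f_i\ne*$, and it is determined by the positions of the replacements. Let $\cS$ be the family of supports of the outputs.

Each replacement at least halves $N(\cH')$, and $f$ remains in $\cH'$. If $v=0$, there are no replacements and $|\cS|=1$. Otherwise $N(\cH)\le(en/v)^v$, so there are at most $m=v\log_2(en/v)$ replacements. Then
\[
|\cS|\le\sum_{j\le m}\binom nj\le(n/v)^m(1+v/n)^n\le(n/v)^me^v.
\]
Thus $\log|\cS|\le m\log(en/v)\le2v\log^2(en/v)$, which implies the claim.
\end{proof}

\subsection{Fixed points and random signs}

\begin{lemma}\label{l:signs}
Fix $u_i$ in $\cU$, $a_i$ in $[0,1]$, and $0<\eta\le1$. For independent uniform signs $\epsilon_i$,
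\[
E\sup_{h\in\cK}\sum_{i=1}^n(\epsilon_i-\eta)a_ih_+(u_i)\le20\eta^{-2}\Phi_2(n).
\]
\end{lemma}

\begin{proof}
Put $\tau=\eta/5$ and $t_j=(1+\tau)^j$ for integer $j$. For $h$ in $\cK$, write $x_i=a_ih(u_i)$. At level $j$, label coordinate $i$ by 1 if $x_i\ge t_{j+1}$, by 0 if $x_i\le t_j$, and by $*$ otherwise. Let $\cH_j$ collect the resulting vectors.

Suppose that $\cH_j$ shatters a set of size $k\ge1$, and let $\lambda$ be supported on that set. Choose $h$ that realizes the pattern $1_{\lambda_i>0}$ there and $h'$ that realizes its complement. Since $a_i\le1$, the function $(h-h')/2$ in $\cK$ satisfies
\[
\sum_i\lambda_i(h-h')(u_i)/2\ge|\lambda|_1\tau t_j/2.
\]
Hence $b_k\ge\tau t_j/2$. The families $\cS_j$ from Lemma~\ref{l:dis} therefore obey
\begin{equation}\label{eq:levels}
\sum_j(t_j-t_{j-1})\log|\cS_j|\le2\sum_{k=1}^n\log^2(en/k)\sum_{j:\,t_j\le2b_k/\tau}(t_j-t_{j-1})\le\frac4\tau\Phi_2(n).
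\end{equation}
When $t_j\ge1$ we have $\cS_j=\{\emptyset\}$, so the series below converge absolutely.

Given $h$, let $S_j$ in $\cS_j$ be its set at level $j$, and put $y_i=\sum_j(t_j-t_{j-1})1_{i\in S_j}$. If $x_i\le0$, then $y_i=0$. If $t_J\le x_i<t_{J+1}$, then $i$ is in $S_j$ for $j<J$ and not for $j>J$, so $t_{J-1}\le y_i\le t_J$. In both cases,
\[
y_i\le(x_i)_+\le(1+\tau)^2y_i\le(1+\eta/2)y_i.
\]
Consequently,
\[
\sum_i(\epsilon_i-\eta)(x_i)_+\le\sum_i(\epsilon_i-\eta/2)y_i\le\sum_j(t_j-t_{j-1})\max_{S\in\cS_j}\sum_{i\in S}(\epsilon_i-\eta/2).
\]
The last expression does not depend on $h$. For each $S$, $E\exp\{\eta\sum_{i\in S}(\epsilon_i-\eta/2)\}\le1$. By Jensen's inequality, the expected maximum at level $j$ is at most $\eta^{-1}\log|\cS_j|$. Apply \eqref{eq:levels}.
\end{proof}

\subsection{Random measures}

\begin{proof}[Proof of Proposition~\ref{p:drift}]
Write $\zeta_i=\zeta_i^+-\zeta_i^-$ for the Jordan decomposition, and set $\chi_i=\zeta_i^+/(1-\eta)-\zeta_i^-/(1+\eta)$. Then $|\chi_i|(\cU)\le2B$, and
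\[
\chi_i-\eta|\chi_i|=\zeta_i,\qquad
\chi_i+\eta|\chi_i|=\frac{(1+\eta^2)\zeta_i+2\eta|\zeta_i|}{1-\eta^2}.
\]
The second measure has nonpositive mean by hypothesis. Subtracting that mean can only increase $\zeta_i(h_+)$. With independent copies $\chi_i'$, Jensen's inequality gives
\begin{align*}
E\sup_{h\in\cK}\sum_i\zeta_i(h_+)
&\le E\sup_{h\in\cK}\sum_i\{\chi_i-\chi_i'-\eta(|\chi_i|+|\chi_i'|)\}(h_+)\\
&\le2E\sup_{h\in\cK}\sum_i(\epsilon_i\chi_i-\eta|\chi_i|)(h_+).
\end{align*}
The second step swaps $\chi_i$ and $\chi_i'$ according to independent uniform signs $\epsilon_i$, then splits the supremum.

Let $a_i=|\chi_i|(\cU)/(2B)$. Given the $\chi_i$, and independently of the signs, draw $u_i$ from the normalization of $|\chi_i|$. Let $\sigma_i$ be the sign of $\chi_i$ at $u_i$. If $a_i=0$, use any fixed point and sign. Then
\[
(\epsilon_i\chi_i-\eta|\chi_i|)(h_+)=2B\,E\{(\epsilon_i\sigma_i-\eta)a_ih_+(u_i)\mid\chi,\epsilon\}.
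\]
Move this expectation outside the supremum by Jensen's inequality. Given all the $(a_i,u_i,\sigma_i)$, the products $\epsilon_i\sigma_i$ are independent uniform signs. Lemma~\ref{l:signs} yields the bound $2\cdot2B\cdot20\eta^{-2}\Phi_2(n)$.
\end{proof}

\section{Proof for a fixed distribution}\label{app:fixed}

We use two standard facts. First, Donsker classes with integrable envelopes remain Donsker under pairwise sums and under multiplication by a fixed bounded function \citep[Section 2.10]{vw}. Second, a tight centered Gaussian process lies almost surely in the uniform closure of its reproducing kernel Hilbert space \citep[Lemma 5.1]{vz}.

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
By positivity and the first two inequalities of \eqref{eq:dom}, the measures $\nu$, $\mu_*$, and $\mu$ are equivalent. The density $r=\mathrm d\nu/\mathrm d\mu_*$ lies in $(0,L/2]$. Introduce independent $V_i$, uniform on $[0,L]$. For a function $s$, define
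\[
S(s)=\{i:A_i=1,\ V_i\le r(U_i)+n^{-1/2}s(U_i)\}.
\]
The functions $f_g=\xi^0(g)-LA1_{V\le r(U)}g(U)$ have mean zero and form a Donsker class. Hence $n^{1/2}(\hat\nu-\nu_{S(0)})$ converges weakly in $\ell^\infty(\cG)$ to a tight centered Gaussian process $G$.

The reproducing kernel Hilbert space of $G$ consists of maps $g\mapsto E(f_g\phi)$ with $\phi$ square integrable. By overlap, $g\mapsto f_g$ is a bounded linear map on $L^2(\mu)$. Each such map therefore equals $g\mapsto\mu(tg)$ for some $t$ in $L^2(\mu)$.

Call $s$ \emph{tame} if it is bounded and $r$ is bounded away from zero on $\{s\ne0\}$. Restrict $t$ to the set where $|t|$, $\mathrm d\mu/\mathrm d\mu_*$, and $1/r$ are at most $M$, and let $M$ grow. Since $\cG$ is bounded in $L^2(\mu)$, this approximates $g\mapsto\mu(tg)$ uniformly on $\cG$ by maps $g\mapsto\mu_*(sg)$ with $s$ tame. By tightness, for any $\varepsilon>0$ there are finitely many tame $s_1,\dots,s_J$ with
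\begin{equation}\label{eq:net}
\pr\Big\{\min_{j\le J}\sup_{g\in\cG}|G(g)-\mu_*(s_jg)|<\varepsilon\Big\}>1-\varepsilon.
\end{equation}

Fix a tame $s$ with $\mu_*(|s|)>0$. For large $n$, $r+n^{-1/2}s$ lies in $[0,L]$. Each unit then belongs to exactly one of $S(s)$ and $S(0)$ with probability $\mu_*(|s|)/(Ln^{1/2})$. Given their number, the profiles of these units are independent draws from the fixed law proportional to $|s|\,\mathrm d\mu_*$. Each is added or removed according to the sign of $s$.

That law is the law of $U$ given the event $F=\{A=1,\ V\le L|s(U)|/\sup|s|\}$. The class $\{1_F\operatorname{sign}(s)g\}$ is Donsker, so a uniform law of large numbers holds for $\{\operatorname{sign}(s)g\}$ under this conditional law. It follows that
\[
\sup_{g\in\cG}\big|n^{1/2}\{\nu_{S(s)}(g)-\nu_{S(0)}(g)\}-\mu_*(sg)\big|=o_p(1).
\]
The display is trivial if $\mu_*(|s|)=0$.

By \eqref{eq:net} and the portmanteau theorem, for large $n$ one of the sets $S(s_j)$ achieves $n^{1/2}\sup_g|\hat\nu(g)-\nu_{S(s_j)}(g)|<2\varepsilon$ with probability at least $1-2\varepsilon$. So the minimum over all sets of eligible units is $o_p(n^{-1/2})$. The minimum over $0\le w_i\le LA_i$ is no larger. Normalization preserves the rate, since $1\in\cG$, $\hat\nu(1)\to\omega>0$ in probability, and $\sup_g|\hat\nu(g)|=O_p(1)$.
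\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abadie(2003)]{abadie}
Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{Journal of Econometrics} 113, 231--263.

\bibitem[Abadie et~al.(2002)]{aai}
Abadie, A., J. Angrist, and G. Imbens (2002). Instrumental variables estimates of the effect of subsidized training on the quantiles of trainee earnings. \emph{Econometrica} 70, 91--117.

\bibitem[Abowd et~al.(2021)]{abowd}
Abowd, J., et al. (2021). An uncertainty principle is a price of privacy-preserving microdata. \emph{Advances in Neural Information Processing Systems} 34.

\bibitem[Alexander(1990)]{alexander}
Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. \emph{Combinatorica} 10, 115--136.

\bibitem[Alon et~al.(2021)]{ahhm}
Alon, N., S. Hanneke, R. Holzman, and S. Moran (2021). A theory of PAC learnability of partial concept classes. \emph{IEEE Symposium on Foundations of Computer Science}.

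\bibitem[Belloni et~al.(2017)]{bcfh}
Belloni, A., V. Chernozhukov, I. Fern\'andez-Val, and C. Hansen (2017). Program evaluation and causal inference with high-dimensional data. \emph{Econometrica} 85, 233--298.

\bibitem[Cheng et~al.(2009)]{cheng}
Cheng, J., D. S. Small, Z. Tan, and T. R. Ten Have (2009). Efficient nonparametric estimation of causal effects in randomized trials with noncompliance. \emph{Biometrika} 96, 19--36.

\bibitem[Crommen et~al.(2025)]{crommen}
Crommen, G., J. Beyhum, and I. Van Keilegom (2025). Estimation of the complier causal hazard ratio under dependent censoring. arXiv:2504.02096.

\bibitem[Deville and Till\'e(2004)]{dt}
Deville, J.-C. and Y. Till\'e (2004). Efficient balanced sampling: The cube method. \emph{Biometrika} 91, 893--912.

\bibitem[Fr\"olich and Melly(2013)]{fm}
Fr\"olich, M. and B. Melly (2013). Unconditional quantile treatment effects under endogeneity. \emph{Journal of Business \& Economic Statistics} 31, 346--357.

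\bibitem[Hayakawa et~al.(2022)]{hol}
Hayakawa, S., H. Oberhauser, and T. Lyons (2022). Positively weighted kernel quadrature via subsampling. \emph{Advances in Neural Information Processing Systems} 35.

\bibitem[Jacob and Thiery(2015)]{jt}
Jacob, P. E. and A. H. Thiery (2015). On nonnegative unbiased estimators. \emph{Annals of Statistics} 43, 769--784.

\bibitem[Kennedy et~al.(2020)]{kbg}
Kennedy, E. H., S. Balakrishnan, and M. G'Sell (2020). Sharp instruments for classifying compliers and generalizing causal effects. \emph{Annals of Statistics} 48, 2008--2030.

\bibitem[Liang et~al.(2015)]{lrs}
Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. \emph{Conference on Learning Theory}.

\bibitem[Lov\'asz et~al.(1986)]{lsv}
Lov\'asz, L., J. Spencer, and K. Vesztergombi (1986). Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics} 7, 151--160.

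\bibitem[Matou\v{s}ek(1995)]{matousek}
Matou\v{s}ek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete \& Computational Geometry} 13, 593--601.

\bibitem[Mendelson(2011)]{mendelson}
Mendelson, S. (2011). Discrepancy, chaining and subgaussian processes. \emph{Annals of Probability} 39, 985--1026.

\bibitem[Navjeevan et~al.(2023)]{nps}
Navjeevan, M., R. Pinto, and A. Santos (2023). Identification and estimation in a class of potential outcomes models. arXiv preprint.

\bibitem[Nikolov(2017)]{nikolov}
Nikolov, A. (2017). Tighter bounds for the discrepancy of boxes and polytopes. \emph{Mathematika} 63, 1091--1113.

\bibitem[Singh and Sun(2019)]{ss}
Singh, R. and L. Sun (2019). Double robustness for complier parameters and a semiparametric test for complier characteristics. arXiv:1909.05244.

\bibitem[S{\l}oczy\'nski et~al.(2022)]{suw}
S{\l}oczy\'nski, T., S. D. Uysal, and J. M. Wooldridge (2022). Abadie's kappa and weighting estimators of the local average treatment effect. arXiv:2204.07672.

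\bibitem[Smirnov and Vershynin(2025)]{sv}
Smirnov, G. and R. Vershynin (2025). Thinning to improve two-sample discrepancy. arXiv preprint.

\bibitem[Spencer(1985)]{spencer}
Spencer, J. (1985). Six standard deviations suffice. \emph{Transactions of the American Mathematical Society} 289, 679--706.

\bibitem[van~der Vaart and van Zanten(2008)]{vz}
van der Vaart, A. W. and J. H. van Zanten (2008). Reproducing kernel Hilbert spaces of Gaussian priors. \emph{IMS Collections} 3, 200--222.

\bibitem[van~der Vaart and Wellner(1996)]{vw}
van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wei et~al.(2021)]{wei}
Wei, B., L. Peng, M.-J. Zhang, and J. P. Fine (2021). Estimation of causal quantile effects with a binary instrumental variable and censored data. \emph{Journal of the Royal Statistical Society, Series B} 83, 559--578.

\bibitem[Zhivotovskiy and Hanneke(2018)]{zh}
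Zhivotovskiy, N. and S. Hanneke (2018). Localization of VC classes: Beyond local Rademacher complexities. \emph{Theoretical Computer Science} 742, 27--49.

\bibitem[Zubizarreta(2015)]{zub}
Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{Journal of the American Statistical Association} 110, 910--922.

\end{thebibliography}
\end{document}
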